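# Accelerated Factored Gradient Descent Loses Its Acceleration under Random Initialization in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated factored gradient descent (AFGD), due to Zhou, Cao and Gu, minimizes $\mathcal L(UU^\top)$ over $d\times r$ matrices inside a convex cone determined by the initial point. Its authors asked whether it stays accelerated when that point is random. We show that in high dimension it does not. Let $r\ge2$, $d>4r$, and let $\kappa$ be the condition number of the factored problem. We construct a smooth, strongly convex loss whose factorization has no spurious second-order critical points. From a Gaussian start, with probability $0.99$, any iteration bound $N_0+N\log(1/\epsilon)$ for AFGD on this loss must have $N=\Omega(\min\{\kappa,\sqrt{dr\kappa}\})$. For $dr\ge\kappa$ this is the rate of plain gradient descent.

The bound holds for exact projections and constant parameters satisfying two mild conditions. The parameters may be tuned with knowledge of the solution. A local analysis gives a matching upper bound for suitably tuned runs that converge.

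## 1 Introduction

Let $\mathcal L$ be an $L$-smooth, $\mu$-strongly convex function of a symmetric $d\times d$ matrix, whose minimizer $M^*=U^*U^{*\top}$ has rank $r$. We are interested in the factored problem
$$\min_{U\in\mathbb R^{d\times r}}\ \mathcal G(U):=\mathcal L(UU^\top).\tag{1.1}$$
Write $\sigma_1\ge\dots\ge\sigma_r$ for the singular values of $U^*$, and set
$$\tau=\sigma_1/\sigma_r,\qquad \kappa=\tau^2L/\mu .$$
Near the solution, factored gradient descent (FGD) reaches accuracy $\epsilon$ in $O(\kappa\log(1/\epsilon))$ iterations (Bhojanapalli et al., 2016).

Zhou et al. (2020) obtained a square-root dependence on $L/\mu$ with their method AFGD. It removes the rotational symmetry of (1.1) by confining Nesterov's iterates to the cone
$$\Omega(U_0)=\{U:\ U^\top U_0\text{ is symmetric positive semidefinite}\},$$
where $U_0$ is the initial point. Their theorem requires $U_0$ to be very close to a solution. They conclude by asking whether a random $U_0$ suffices, as it does for gradient descent in phase retrieval (Chen et al., 2019).

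The question is of interest on benign landscapes, since spurious second-order critical points can occur once $L/\mu\ge3$ (Zhang, 2022). On a benign landscape, one might expect a random start to cost only a burn-in period. We show that it changes the rate for the rest of the run. Two difficulties arise in the proof:

- The method has two free parameters, and a slowdown under one tuning might disappear under another.
- The iteration map depends on $U_0$. We therefore cannot fix the map and argue that almost every starting point avoids its exceptionally fast trajectories.

Our contributions are as follows. They concern AFGD with exact projections and constant parameters.

1. We identify the mechanism. The cone damps the momentum along $r(r-1)/2$ directions. For a good $U_0$ these are nearly rotations, which leave the loss unchanged. For a random $U_0$ they are nearly orthogonal to the rotations.
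2. For $r\ge2$ and $d>4r$, we prove an asymptotic lower bound for the actual trajectory, under any tuning rule that is admissible in the sense of Definition 2.2. For a Gaussian start it gives $N=\Omega(\min\{\kappa,\sqrt{dr\kappa}\})$. The hard loss is an arbitrarily small smooth perturbation of a quadratic and does not depend on $U_0$.
3. We show that a suitable tuning attains this order locally. We also show that any convex set of representatives fixed in advance loses a factor $\Omega(d/r)$ in strong convexity at a random solution.

### 1.1 Comparison with Existing Results

Table 1 lists the coefficient $N$ of $\log(1/\epsilon)$ when $\nabla\mathcal L(M^*)=0$.

**Table 1.** The first three rows are as reported by Zhou et al. (2020).

| Algorithm | Initialization | $N$ |
|---|---|---|
| FGD (Bhojanapalli et al., 2016) | local | $O(\kappa)$ |
| AGD-AC (Li and Lin, 2017) | local | $O(\tau\sqrt{dr\kappa})$ |
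| AFGD (Zhou et al., 2020) | local | $O(\tau^2\sqrt\kappa)$ |
| AFGD, admissible tuning (this work) | Gaussian | $\Omega(\min\{\kappa,\sqrt{dr\kappa}\})$ |
| AFGD, tuned, on convergent runs (this work) | Gaussian | $O(\min\{\kappa,\sqrt{dr\kappa}\})$ |

The gain of AFGD over AGD-AC in this table is the removal of the factor $\sqrt{dr}$. Under random initialization the same factor returns, now as a lower bound. Li and Lin ask whether the dimension dependence of their own bound is tight. Our result concerns one fixed cone and does not cover their scheme, which alternates between two constraint sets. We know of no earlier lower bound for AFGD on a benign landscape that exceeds the classical order $\sqrt\kappa$.

### 1.2 Additional Related Work

Momentum methods without a cone constraint have been studied for low-rank estimation by Ajayi et al. (2018) and Li et al. (2022). Xu et al. (2024) prove acceleration for rectangular matrix factorization from an unbalanced random start. Gupta and Wojtowytsch (2024) and Feng and Yuan (2026) obtain accelerated rates for Nesterov's method near non-isolated minimizers. The slowdown found here comes from the cone. The horizontal space used below is standard (Journée et al., 2010; Luo and García Trillos, 2022).

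Our tools are classical. Spectral analysis of momentum goes back to Polyak (1964). Lee et al. (2016) and O'Neill and Wright (2017) use stable manifolds to exclude exceptional starting points. We instead randomize the loss, in the spirit of prevalence (Hunt et al., 1992). We also use the invariant-cone argument of stable manifold theory (Shub, 1987) and the eigenvector test for controllability (Hautus, 1969).

## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\mathbb S^d$ for the symmetric matrices, $\operatorname{col}$ for column space, and $P_{\mathcal A}$ for the orthogonal projector onto a subspace $\mathcal A$. Losses are defined on $\mathbb S^d$, so $\nabla\mathcal G(U)=2\nabla\mathcal L(UU^\top)U$.

For $U_0$ of rank $r$, let $\chi=\sigma_1(U_0)/\sigma_r(U_0)$. Let $s_1\ge\dots\ge s_r$ be the cosines of the principal angles between $\operatorname{col}U_0$ and $\operatorname{col}M^*$. If $s_r>0$, uniqueness of the polar decomposition shows that exactly one factor of $M^*$ lies in $\Omega(U_0)$. From now on $U^*$ denotes this factor, and $U_0^\top U^*\succ0$.

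Let $\mathcal P$ be the Euclidean projection onto $\Omega(U_0)$. It leaves the component orthogonal to $\operatorname{col}U_0$ unchanged. Let $\Pi(U)=UR\in\Omega(U_0)$, where $R$ is an orthogonal polar factor of $U^\top U_0$. We fix a Borel choice of $R$ as a function of $U^\top U_0$.

**Definition 2.1** (AFGD with exact projection). Given $\eta,\gamma>0$, put $\alpha=\sqrt{\eta\gamma}$ and $X_0=V_0=U_0$, and iterate
$$Y_k=\frac{X_k+\alpha V_k}{1+\alpha},\qquad T_k=Y_k-\eta\nabla\mathcal G(Y_k),$$
$$X_{k+1}=\Pi(T_k),\qquad V_{k+1}=\mathcal P\Big((1-\alpha)V_k+\alpha Y_k-\frac\alpha\gamma\nabla\mathcal G(Y_k)\Big).$$

The argument of $\mathcal P$ equals $(T_k-(1-\alpha)X_k)/\alpha$. Since $\Omega(U_0)$ is a cone, we can eliminate $V_k$:
$$X_{k+1}=\Pi(T_k)=T_kR_k,\qquad (1+\alpha)Y_{k+1}=X_{k+1}+\mathcal P\big(T_k-(1-\alpha)X_k\big).\tag{2.1}$$

**Definition 2.2** (Admissible tuning). A tuning rule gives $(\eta,\gamma)$ as a Borel function of $U_0$ and $\nabla\mathcal L(U_0U_0^\top)$. It may also depend on $M^*$, $L$ and $\mu$. It is *admissible* if $\eta\gamma\le1$ and $\langle T_0,U_0\rangle>0$.

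The second condition says that the first gradient step does not reverse the initial point. The rule in Theorem 4.2 of Zhou et al. (2020) is admissible.

**Definition 2.3** (Asymptotic rate). The rate of a run is
$$q=\limsup_{k\to\infty}\big(\mathcal G(X_k)-\min\mathcal G\big)^{1/(2k)}.$$

Suppose that $N\ge1$ and that, for every $\epsilon\in(0,1)$, the iterate $X_k$ is $\epsilon$-optimal whenever $k\ge N_0+N\log(1/\epsilon)$. Then $q\le e^{-1/(2N)}$, so
$$N\ge\frac1{3(1-q)}.\tag{2.2}$$
This holds however large the burn-in $N_0$ is.

## 3 The Proposed Hard Instance

Before giving the instance, we describe how the cone acts near the solution. Let $\Lambda$ range over skew-symmetric $r\times r$ matrices, and define
$$\mathcal V=\{U^*\Lambda\},\qquad \mathcal H=\mathcal V^\perp,\qquad \mathcal S=\{U_0\Lambda\}^\perp .$$
The space $\mathcal V$ consists of infinitesimal rotations. The horizontal space $\mathcal H$ consists of all $\Delta$ with $U^{*\top}\Delta$ symmetric. The space $\mathcal S$ is the span of $\Omega(U_0)$. Define two symmetric operators on $\mathcal H$:
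$$H=\nabla^2\mathcal G(U^*)|_{\mathcal H},\qquad \Theta=P_{\mathcal H}P_{\mathcal S}|_{\mathcal H}.$$

**Proposition 3.1.** Let $\mathcal L$ be $C^3$, with $\nabla\mathcal L(M^*)=0$ and $\mu I\preceq\nabla^2\mathcal L(M^*)\preceq LI$. Suppose $s_r>0$.

(i) We have $2\mu\sigma_r^2I\preceq H\preceq4L\sigma_1^2I$ and $\frac{s_r^2}{2\chi^2}I\preceq\Theta\preceq I$. The map $P_{\mathcal H}:\mathcal S\to\mathcal H$ is bijective.

(ii) In the coordinates $\zeta=(x,y)=(P_{\mathcal H}(X-U^*),P_{\mathcal H}(Y-U^*))$, the update (2.1) is $C^2$ near its fixed point $0$. Its Jacobian $J$ there is given by
$$x^+=y-\eta Hy,\qquad (1+\alpha)y^+=2y-(1-\alpha)x-\eta(I+\Theta)Hy.\tag{3.1}$$

(iii) A number $z\ne0$ is an eigenvalue of $J$ if and only if the following operator is singular:
$$\mathcal Q(z)=(z-1)\big((1+\alpha)z-1+\alpha\big)H^{-1}+\eta\big(z\Theta+(z-1+\alpha)I\big).$$

For $\Theta=I$, (3.1) is Nesterov's method on a quadratic. In general, the momentum sequence receives the gradient multiplied by $\Theta$. For a random $U_0$, the smallest eigenvalue of $\Theta$ is of order $1/(dr)$.

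We now fix $L\ge\mu>0$ and a matrix $M^*$ with $\sigma_1\ge\sigma_2=\dots=\sigma_r>0$. Let $u$ be a unit top eigenvector of $M^*$, and put
$$\mathcal L_0(M)=\frac\mu2\|M-M^*\|^2+\frac{L-\mu}2\big(u^\top(M-M^*)u\big)^2 .$$

To exclude accidental cancellations along the trajectory, we perturb $\mathcal L_0$. Enumerate the open balls $B_1,B_2,\dots$ in $\mathbb S^d$ that have rational center and radius and whose concentric doubles $2B_j$ omit $M^*$. Let $\phi_j$ be smooth, equal to $1$ on $B_j$, and compactly supported in $2B_j$. Let the $\Xi_j$ be independent and uniform on the unit ball of $\mathbb S^d$. For $0<\delta<\mu$, define
$$\mathcal L(M)=\mathcal L_0(M)+\sum_{j\ge1}\varepsilon_j\phi_j(M)\langle\Xi_j,M\rangle .\tag{3.2}$$
The constants $\varepsilon_j>0$ are chosen so that all derivatives of the $j$-th term, up to order $j+2$, have norm at most $2^{-j}\delta$.

**Proposition 3.2.** Every realization of (3.2) is $C^\infty$, $(\mu-\delta)$-strongly convex and $(L+\delta)$-smooth, and agrees with $\mathcal L_0$ to all orders at $M^*$. If $\delta$ is small enough, every second-order critical point of $\mathcal G$ is a global minimizer.

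These convexity and smoothness properties are global, so they imply the rank-restricted assumptions of Zhou et al. (2020).

## 4 Main Theory

This section states our results. The proofs are in the appendices.

### 4.1 Lower bound on the iteration complexity

**Theorem 4.1.** Let $r\ge2$ and $d>4r$. Fix an admissible tuning rule and a rank-$r$ matrix $U_0$ with $0<s_r\le s_1<1$. For almost every realization of (3.2), the run of Definition 2.1 satisfies
$$1-q\ \le\ \frac{24\chi^2}{\kappa}+\frac{5\chi\,s_{r-1}}{\sqrt\kappa}.\tag{4.1}$$

Thus the accelerated term is multiplied by a cosine that is fixed at initialization. For a Gaussian start we obtain the following.

**Corollary 4.2.** Let $r\ge2$, $d>4r$ and $p\in(0,1)$. Fix any countable family of admissible tuning rules. Almost every realization of (3.2) has the following property. If $U_0$ has i.i.d. centered Gaussian entries of any positive variance, then with probability at least $1-p$, for every rule in the family,
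$$1-q\le C_p\max\Big\{\frac1\kappa,\frac1{\sqrt{dr\kappa}}\Big\},$$
where $C_p$ depends only on $p$. On this event, every iteration bound $N_0+N\log(1/\epsilon)$ with $N\ge1$ has
$$N\ge\frac{\min\{\kappa,\sqrt{dr\kappa}\}}{3C_p}.$$

**Remark 4.3.** Take $\tau=1$ and $dr\ge L/\mu$. The local guarantee of Zhou et al. (2020) is $N=O(\sqrt{L/\mu})$, whereas a random start forces $N=\Omega(L/\mu)$. Since countable families are allowed, a grid search over admissible parameters does not help.

### 4.2 Tightness of the lower bound

**Theorem 4.4.** Under the assumptions of Proposition 3.1, with $M^*$ a global minimizer, set
$$\eta=\frac1{4L\sigma_1^2},\qquad \alpha=\frac12\max\Big\{\frac1\kappa,\frac{s_r}{\chi\sqrt\kappa}\Big\},\qquad\gamma=\frac{\alpha^2}\eta .$$
Then $(U^*,U^*)$ is a locally attracting fixed point of (2.1), and every run that converges to it has $1-q\ge\alpha/4$. If $d>4r$ and $U_0$ is Gaussian, then with probability at least $1-p$,
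$$\alpha\ge c_p\max\{1/\kappa,\ 1/\sqrt{dr\kappa}\},$$
where $c_p>0$ depends only on $p$.

**Remark 4.5.** The two theorems show what acceleration requires of the initial point. For bounded $\chi$ and large $\kappa$, a bound $N=O(\sqrt\kappa)$ on the hard instance requires $s_{r-1}=\Omega(1)$. Conversely, $s_r=\Omega(1)$ gives that local rate. Theorem 4.4 does not assert convergence from a random start. The condition $r\ge2$ in the lower bound is natural, since $\Theta=I$ when $r=1$.

### 4.3 Extension to Other Convex Sets

One might replace $\Omega(U_0)$ by a better convex set, still chosen without knowledge of the solution. Any such set loses a dimension factor in strong convexity.

**Proposition 4.6.** Let $d\ge r\ge2$. Let $\Omega\subset\mathbb R^{d\times r}$ be a convex set containing a factor of every positive semidefinite matrix of rank $r$. Let $M^*$ be the projector onto a uniformly random $r$-dimensional subspace, and let $\mathcal L(M)=\frac12\|M-M^*\|^2$. The following holds with probability at least $1-p$. If $\mathcal G$ is $\bar\mu$-strongly convex on $\Omega$ near some minimizer in $\Omega$, then $\bar\mu\le4r/(pd)$.

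For comparison, the Hessian of this objective on $\mathcal H$ is at least $2I$.

## 5 Conclusions and Future Work

The cone used by AFGD retains the misalignment of the initial point throughout the run. From a Gaussian start, with admissible constant parameters, this costs a factor $\min\{\sqrt\kappa,\sqrt{dr}\}$ in the worst-case asymptotic iteration complexity.

Our lower bound is asymptotic, and it uses a non-quadratic perturbation. Finite-horizon bounds and exactly quadratic losses are not covered. Neither are time-varying parameters or variants that periodically reset the cone at the current iterate. Theorem 4.4 suggests resetting as a natural remedy.

## References

Ajayi, T., Mildebrath, D., Kyrillidis, A., Ubaru, S., Kollias, G. and Bouchard, K. (2018). Provably convergent acceleration in factored gradient descent with applications in matrix sensing. arXiv:1806.00534.

Bhojanapalli, S., Kyrillidis, A. and Sanghavi, S. (2016). Dropping convexity for faster semi-definite optimization. *COLT*.

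Chen, Y., Chi, Y., Fan, J. and Ma, C. (2019). Gradient descent with random initialization: Fast global convergence for nonconvex phase retrieval. *Math. Program.* 176.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.

Edelman, A. (1988). Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.* 9.

Feng, Z. and Yuan, H. (2026). Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak–Łojasiewicz inequality. arXiv:2603.21516.

Gupta, K. and Wojtowytsch, S. (2024). Nesterov acceleration in benignly non-convex landscapes. arXiv:2410.08395.

Hautus, M. (1969). Controllability and observability conditions of linear autonomous systems. *Indag. Math.* 31.

Hunt, B., Sauer, T. and Yorke, J. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. AMS* 27.

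Journée, M., Bach, F., Absil, P.-A. and Sepulchre, R. (2010). Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.* 20.

Lee, J., Simchowitz, M., Jordan, M. and Recht, B. (2016). Gradient descent only converges to minimizers. *COLT*.

Li, H. and Lin, Z. (2017). Provable accelerated gradient method for nonconvex low rank optimization. arXiv:1702.04959.

Li, H., Peng, Z., Pan, C. and Zhao, D. (2022). Fast gradient method for low-rank matrix estimation. arXiv:2211.16236.

Luo, Y. and García Trillos, N. (2022). Nonconvex matrix factorization is geodesically convex. arXiv:2209.15130.

O'Neill, M. and Wright, S. (2017). Behavior of accelerated gradient methods near critical points of nonconvex functions. arXiv:1706.07993.

Polyak, B. (1964). Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4.

Shub, M. (1987). *Global Stability of Dynamical Systems*. Springer.

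Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*.

Wei, F. (2017). Upper bound for intermediate singular values of random matrices. *J. Math. Anal. Appl.* 445.

Xu, Z., Wang, Y., Zhao, T., Ward, R. and Tao, M. (2024). Provable acceleration of Nesterov's accelerated gradient for rectangular matrix factorization and linear neural networks. arXiv:2410.09640.

Zhang, R. Y. (2022). Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789.

Zhou, D., Cao, Y. and Gu, Q. (2020). Accelerated factored gradient descent for low-rank matrix factorization. *AISTATS*.

## A Proofs of the Main Theory

### A.1 Proof of Theorem 4.1

Put $h=2\mu\sigma_r^2$, $a=\eta h$ and $\beta=(1-\alpha)/(1+\alpha)$. Let $\varrho$ be the largest modulus of an eigenvalue of $J$ outside $\{1,\beta\}$, with $\varrho=0$ if there is none. We use three lemmas, all under the assumptions of the theorem. They are proved in Appendix B.

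**Lemma A.1** (A slow mode exists). If $\eta>1/(L\sigma_1^2)$, then $\varrho>1$. Otherwise $1-\varrho$ is at most the right side of (4.1).

**Lemma A.2** (The run does not avoid it). Almost surely, if $X_k\to U^*$, then $\zeta_k\to0$ and $\limsup\|\zeta_k\|^{1/k}\ge\varrho$.

**Lemma A.3** (It is visible in the output). If $\zeta_k\to0$ and $a\ne1$, then $\limsup\|x_k\|^{1/k}=\limsup\|\zeta_k\|^{1/k}$.

*Proof of Theorem 4.1.* We may assume $\kappa>2$ and $q<1$, since otherwise (4.1) is trivial. Strong convexity gives $X_kX_k^\top\to M^*$. Since $X_k\in\Omega(U_0)$, it follows that $X_k\to U^*$.

Lemma A.2 gives $\zeta_k\to0$ and $\varrho\le1$. Lemma A.1 then gives $\eta\le1/(L\sigma_1^2)$, so $a\le2/\kappa<1$. By Proposition 3.1(i), $\mathcal G(X_k)-\min\mathcal G$ is comparable to $\|x_k\|^2$ for large $k$. Lemmas A.3 and A.2 now yield
$$q=\limsup\|x_k\|^{1/k}=\limsup\|\zeta_k\|^{1/k}\ge\varrho,$$
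and Lemma A.1 completes the proof. ∎

### A.2 Proof of Corollary 4.2

The quantities $\chi$ and $s_i$ are scale invariant, so we estimate them for a standard Gaussian $U_0$. Let $Z$ be an orthonormal basis of $\operatorname{col}M^*$. Then $\Gamma=Z^\top U_0$ is an $r\times r$ standard Gaussian matrix, and
$$\sigma_i(\Gamma)/\sigma_1(U_0)\le s_i\le\sigma_i(\Gamma)/\sigma_r(U_0).$$
We use three known estimates, in which $C,c>0$ are absolute constants.

- With probability at least $1-2e^{-t^2/2}$, all singular values of $U_0$ lie within $\sqrt r+t$ of $\sqrt d$ (Davidson and Szarek, 2001).
- $\mathbb P(\sigma_r(\Gamma)\le t/\sqrt r)\le Ct$ (Edelman, 1988).
- $\mathbb P(\sigma_{r-1}(\Gamma)>Ct/\sqrt r)\le e^{-ct}$ for $t>1$ (Wei, 2017).

Since $d>4r$, there is $C_p'$ such that, with probability at least $1-p$,
$$\chi\le C'_p,\qquad \frac1{C'_p\sqrt{dr}}\le s_r\le s_{r-1}\le\frac{C'_p}{\sqrt{dr}}.\tag{A.1}$$
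The finitely many pairs $(d,r)$ with $d$ small relative to $\log(1/p)$ are absorbed into $C_p'$.

The condition $0<s_r\le s_1<1$ holds for Lebesgue-almost every $U_0$. By Theorem 4.1 and Fubini's theorem, almost every loss satisfies (4.1) for almost every $U_0$ and all rules in the family. Now apply (A.1) and (2.2). ∎

### A.3 Proof of Theorem 4.4

Let $z\ne0$ be an eigenvalue of $J$. Choose a complex unit vector $g$ with $\mathcal Q(z)g=0$, and put $b=\eta/\langle g,H^{-1}g\rangle$ and $\vartheta=\langle g,\Theta g\rangle$. Proposition 3.1 gives
$$\frac1{2\kappa}\le b\le1,\qquad \frac{s_r^2}{2\chi^2}\le\vartheta\le1 .$$
The choice of $\alpha$ therefore ensures $b(\vartheta+\alpha)\ge\alpha^2$. The equation $\langle g,\mathcal Q(z)g\rangle=0$ reads
$$(1+\alpha)z^2-(2-b-b\vartheta)z+(1-\alpha)(1-b)=0.$$

If $z$ is not real, then $|z|^2\le1-\alpha$. If $z$ is real, then $z\ge0$, because the two roots have nonnegative sum and product. In that case $t=1-z$ satisfies
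$$(2\alpha+b+b\vartheta)\,t=(1+\alpha)t^2+b(\vartheta+\alpha)\ge\max\{\alpha^2,b\alpha\}\ge\frac{\alpha(\alpha+b)}2,$$
so $t\ge\alpha/4$.

Hence $J$ has spectral radius at most $1-\alpha/4$. For every $\lambda\in(1-\alpha/4,1)$, the update is a $\lambda$-contraction near $0$ in a suitable norm. This proves local attraction and the rate. The last claim follows from the bounds on $\chi$ and $s_r$ in (A.1), which also hold for $r=1$. ∎

### A.4 Proof of Proposition 4.6

In this proof, let $\mathcal S$ be the direction space of the affine hull of $\Omega$, and define $\mathcal V,\mathcal H$ at the minimizer in question. Rank-$r$ positive semidefinite matrices form a manifold of dimension $dr-m$, where $m=r(r-1)/2$. Hence $\dim\mathcal S^\perp\le m$. Approaching the minimizer through the relative interior of $\Omega$ shows that the Hessian there is at least $\bar\mu$ on $\mathcal S$.

If $\dim\mathcal S^\perp<m$, then $\mathcal S\cap\mathcal V\neq\{0\}$ and $\bar\mu\le0$.

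Otherwise fix a unit $E\in\mathcal S^\perp$ and put $s=\|M^*E\|$. Then $\mathbb E s^2=r/d$ and $\|P_{\mathcal V}E\|\le s$. Two subspaces of equal dimension have the same largest principal angle as their orthogonal complements. So some unit $\Delta\in\mathcal S$ has $\|P_{\mathcal H}\Delta\|\le s$. The Hessian along $\Delta$ is at most $4s^2$, and Markov's inequality finishes the proof. ∎

## B Proofs of the Technical Results

### B.1 Proof of Proposition 3.1

(i) Since $\nabla\mathcal L(M^*)=0$, the Hessian form of $\mathcal G$ along $\Delta$ equals that of $\mathcal L$ along $U^*\Delta^\top+\Delta U^{*\top}$. This matrix vanishes for $\Delta\in\mathcal V$. For $\Delta\in\mathcal H$, its squared norm is $2\|U^*\Delta^\top\|^2+2\|U^{*\top}\Delta\|^2$. This gives the bounds on $H$.

Let $C=U_0^\top U^*\succ0$. For skew $\Lambda$, let $\Lambda'=(C\Lambda+\Lambda C)/2$ be the skew part of $C\Lambda$. Then $\langle U_0\Lambda',U^*\Lambda\rangle=\|\Lambda'\|^2$. Also $\|\Lambda'\|^2\ge\|C\Lambda\|^2/2$, because $\langle C\Lambda,\Lambda C\rangle\ge0$. Therefore
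$$\|P_{\mathcal S^\perp}U^*\Lambda\|\ge\frac{\|\Lambda'\|}{\sigma_1(U_0)}\ge\frac{\|U_0^\top U^*\Lambda\|}{\sqrt2\,\sigma_1(U_0)}\ge\frac{s_r}{\sqrt2\,\chi}\|U^*\Lambda\| .$$
So all principal cosines between $\mathcal V$ and $\mathcal S^\perp$ are at least $s_r/(\sqrt2\chi)$. These spaces have equal dimension, so the same holds for their complements $\mathcal H$ and $\mathcal S$. This proves the remaining claims of (i).

(ii) The point $\alpha U^*$ lies in the relative interior of $\Omega(U_0)$, so $\mathcal P=P_{\mathcal S}$ near it. The map $\Pi$ is smooth near $U^*$. To first order it changes its argument by an element of $\mathcal V$, so $P_{\mathcal H}D\Pi(U^*)=P_{\mathcal H}$.

Regard (2.1) as a smooth function of $\zeta$ and of the gradient value $g$, both near $0$. For $g\in\mathcal H$, its linear part is $\mathsf A\zeta+\mathsf Bg$, where
$$\mathsf A(x,y)=\Big(y,\frac{2y-(1-\alpha)x}{1+\alpha}\Big),\qquad \mathsf Bg=-\eta\Big(g,\frac{(I+\Theta)g}{1+\alpha}\Big).\tag{B.1}$$
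Substituting $\nabla\mathcal G(Y)=Hy+O(\|y\|^2)$ gives $J\zeta=\mathsf A\zeta+\mathsf BHy$, which is (3.1).

(iii) In $J\zeta=z\zeta$, eliminate $x=(I-\eta H)y/z$. The result is $\mathcal Q(z)Hy=0$. ∎

### B.2 Proof of Proposition 3.2

The series (3.2) converges uniformly with all derivatives. Its Hessian has norm at most $\delta$, and each term vanishes near $M^*$. This proves the first sentence.

Let $U$ be a second-order critical point for $\mathcal L_0$, and put $M=UU^\top$. Write $\nabla\mathcal L_0(M)=\mu(M-M^*+c\,uu^\top)$.

- If $U$ has rank $r$, then $MU=(M^*-c\,uu^\top)U$ forces $\operatorname{col}U=\operatorname{col}M^*$. The gradient is supported on this subspace and annihilates it, so it is zero.
- If $Ub=0$ for a unit vector $b$, the Hessian along $wb^\top$ is $2w^\top\nabla\mathcal L_0(M)w$. So $\nabla\mathcal L_0(M)\succeq0$ and $\nabla\mathcal L_0(M)M=0$, and $M$ minimizes $\mathcal L_0$ over the positive semidefinite cone.

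In both cases $M=M^*$.

Now suppose that $\delta_n\to0$ and that realizations $\mathcal L_n$ have second-order critical points $U_n$ with $M_n=U_nU_n^\top\ne M^*$. These points are bounded, by strong convexity and $\langle\nabla\mathcal L_n(M_n),M_n\rangle=0$. Their limit points are second-order critical for $\mathcal L_0$, so $M_n\to M^*$.

Let $\Delta_n$ be $U_n$ minus the nearest factor of $M^*$. By Tu et al. (2016, Lemma 5.4), $2(\sqrt2-1)\sigma_r^2\|\Delta_n\|^2\le\|M_n-M^*\|^2$. Pairing the factored gradient with $\Delta_n$ gives
$$0=\langle\nabla\mathcal L_n(M_n),M_n-M^*+\Delta_n\Delta_n^\top\rangle\ge(\mu-\delta_n)\|M_n-M^*\|^2-O(\|M_n-M^*\|^3).$$
This is impossible for large $n$. ∎

### B.3 Proof of Lemma A.1

Let $v=U^{*\top}u/\sigma_1$, and let $P_\perp$ project $\mathbb R^d$ onto $(\operatorname{col}U^*)^\perp$. The Hessian of $\mathcal L$ at $M^*$ is that of $\mathcal L_0$, and direct calculation gives
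$$H(uv^\top)=4L\sigma_1^2\,uv^\top,\qquad P_\perp H\Delta=2\mu P_\perp\Delta\,U^{*\top}U^* .\tag{B.2}$$
It also gives $H=hI$ on the subspace $\mathcal E=\{\Delta:U^{*\top}\Delta=0,\ \Delta v=0\}$ of $\mathcal H$. For real $z$ the operator $\mathcal Q(z)$ is symmetric, and its least eigenvalue is continuous in $z$.

**Large steps.** Suppose $\eta>1/(L\sigma_1^2)$. The quadratic form of
$$\mathcal Q(-1)=4H^{-1}-\eta(\Theta+(2-\alpha)I)$$
is negative at $uv^\top$, while $\mathcal Q(z)\succ0$ as $z\to-\infty$. So $J$ has an eigenvalue below $-1$. From now on, assume $\eta\le1/(L\sigma_1^2)$, which gives $a\le2/\kappa$.

**A mode unaffected by the cone.** Take unit vectors $w\perp\operatorname{col}U_0+\operatorname{col}U^*$ and $b\perp v$. Then $g=wb^\top$ satisfies $Hg=hg$ and $\Theta g=g$. Thus the nonzero roots of
$$(z-1)\big((1+\alpha)z-1+\alpha\big)+a(2z-1+\alpha)$$
are eigenvalues of $J$.

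Suppose $\alpha+a<1$. The values of this polynomial at $1$ and $\beta$ are $a(1+\alpha)$ and $a(1-\alpha)\beta$, both nonzero. The product of its roots is $\beta(1-a)\ge(1-\alpha-a)^2$. Hence
$$1-\varrho\le\alpha+a.\tag{B.3}$$
If $\alpha+a\ge1$, this inequality is trivial.

**A mode damped by the cone.** Put $s=s_{r-1}$. We claim that some $g\in\mathcal H$ satisfies
$$\|g\|\le1,\qquad\|P_{\mathcal S}g\|\le s,\qquad\|P_{\mathcal E}g\|^2\ge\frac1{4\chi^2}.\tag{B.4}$$
If $s^2>1/2$, any $g\in\mathcal E$ of norm $1/\sqrt2$ will do.

Otherwise, take a two-dimensional subspace of $\mathbb R^r$ on which $\|(I-P_\perp)U_0b\|\le s\|U_0b\|$. It exists by the definition of $s_{r-1}$. Choose an orthonormal basis $b_1,b_2$ of it with $b_2\perp v$, and set
$$E=\frac{U_0(b_1b_2^\top-b_2b_1^\top)}{(\|U_0b_1\|^2+\|U_0b_2\|^2)^{1/2}},\qquad g=P_{\mathcal H}E .$$
Then $E$ is a unit vector in $\mathcal S^\perp$, so
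$$\|P_{\mathcal S}g\|=\|P_{\mathcal S}(g-E)\|\le\|P_{\mathcal V}E\|\le\|(I-P_\perp)E\|\le s .$$
Since $\mathcal E\subset\mathcal H$, we also have $\|P_{\mathcal E}g\|^2=\|P_{\mathcal E}E\|^2\ge\|P_\perp Eb_2\|^2\ge(1-s^2)/(2\chi^2)$. This proves (B.4).

Let $t=4\chi^2a(1+s^2/\alpha)$. If $t\le\alpha/2$, then $2\alpha-(1+\alpha)t\ge\alpha$, and (B.4) gives
$$\langle g,\mathcal Q(1-t)g\rangle\le-\frac{t\alpha}{4\chi^2h}+\eta(s^2+\alpha)=0 .$$
Since $\mathcal Q(1)\succ0$, the matrix $J$ has an eigenvalue in $[1-t,1)$. This eigenvalue exceeds $\beta$, so $1-\varrho\le t$. If instead $t>\alpha/2$, then (B.3) gives $1-\varrho\le3t$.

In all cases,
$$1-\varrho\le\min\{\alpha+a,3t\}\le12\chi^2a+\min\Big\{\alpha,\frac{12\chi^2as^2}\alpha\Big\}\le12\chi^2a+\chi s\sqrt{12a}.$$
Substituting $a\le2/\kappa$ completes the proof. ∎

### B.4 Proof of Lemma A.2

We first record a standard fact. Two trajectories that approach each other quickly can differ only slightly in a slow coordinate.

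**Lemma B.1.** Let $F$ be $C^2$ near $0$, with $F(0)=0$ and $DF(0)=J$. Let $\ell$ be a complex linear functional with $\ell J=z\ell$, and let $0<\bar q<|z|$. For every $\omega>0$ there is $\rho>0$ with the following property. Any two orbits that stay in the ball of radius $\rho$ and satisfy $\limsup\|\zeta_i-\zeta_i'\|^{1/i}\le\bar q$ also satisfy
$$|\ell(\zeta_0-\zeta'_0)|\le\omega\|\zeta_0-\zeta'_0\| .$$
The radius depends on $F$ only through $J$ and a bound on $D^2F$ on a fixed neighborhood of $0$.

*Proof.* Choose $\lambda\in(\bar q,|z|)$ that is not the modulus of an eigenvalue. Split the space into invariant subspaces $E^+\oplus E^-$, corresponding to moduli above and below $\lambda$. In suitable norms, $J$ expands $E^+$ by at least $\lambda+c$ and has norm at most $\lambda-c$ on $E^-$, for some $c\in(0,\lambda)$. The functional $\ell$ vanishes on $E^-$.

Fix $\nu\in(0,1)$ and put $e_i=\zeta_i-\zeta'_i$. For small $\rho$, both components of $e_{i+1}-Je_i$ have norm at most $\frac{c\nu}2(\|e_i^+\|+\|e_i^-\|)$. If $\|e_i^+\|>\nu\|e_i^-\|$, this is at most $c\|e_i^+\|$, and so
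$$\|e_{i+1}^+\|\ge\lambda\|e_i^+\|>\nu\|e_{i+1}^-\| .$$
Thus $\|e_0^+\|>\nu\|e_0^-\|$ would give $\|e_i^+\|\ge\lambda^i\|e_0^+\|>0$ for all $i$, contrary to the hypothesis. Hence $\|e_0^+\|\le\nu\|e_0^-\|$, and it suffices to take $\nu$ small. ∎

*Proof of Lemma A.2.* Write $M_k=Y_kY_k^\top$ and $S_k=\nabla\mathcal L(M_k)$, so that $T_k=(I-2\eta S_k)Y_k$. Let $\mathcal C=\operatorname{col}U_0+\operatorname{col}U^*$, which has dimension $2r$. Let $Q$ be an orthonormal basis of $\mathcal C^\perp$. Let $\mathcal L^{(j)}$ be (3.2) with its $j$-th term deleted. Then
$$\nabla\mathcal L=\nabla\mathcal L^{(j)}+\varepsilon_j\Xi_j\ \text{ on }B_j,\qquad \nabla\mathcal L=\nabla\mathcal L^{(j)}\ \text{ outside }2B_j.\tag{B.5}$$

**Step 1: almost surely, $X_k\to U^*$ implies $Y_k\to U^*$.**

We first show that, almost surely, no rank-$r$ matrix $Y$ satisfies
$$\operatorname{col}Y\subset\mathcal C,\qquad YY^\top\ne M^*,\qquad Q^\top\nabla\mathcal L(YY^\top)Y=0.\tag{B.6}$$
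Fix $j$ and all $\Xi_i$ with $i\ne j$. Consider the pairs $(Y,\Xi_j)$ that solve (B.6) with $YY^\top\in B_j$, letting $\Xi_j$ range over $\mathbb S^d$. The map $\Xi\mapsto Q^\top\Xi Y$ is onto. So by (B.5) these pairs, if any, form a manifold of dimension
$$\dim\mathbb S^d+2r^2-(d-2r)r<\dim\mathbb S^d .$$
Its projection to the $\Xi_j$ coordinate is null. Taking the union over $j$ proves the claim.

Now suppose $X_k\to U^*$. Then $T_k=X_{k+1}R_k^\top$ is bounded and $Q^\top T_k\to0$. By (2.1), $Y_k$ is bounded and $Q^\top Y_k\to0$. Any limit point $Y$ therefore lies in $\Omega(U_0)$, has columns in $\mathcal C$, and satisfies
$$(I-2\eta\nabla\mathcal L(YY^\top))Y=U^*R^\top$$
for some orthogonal $R$. Hence $Y$ has rank $r$ and $Q^\top\nabla\mathcal L(YY^\top)Y=0$. By the claim, $YY^\top=M^*$, so $Y=U^*$.

**Step 2: almost surely, the matrices $M^*,M_0,M_1,\dots$ are distinct.**

We have $M_0\ne M^*$ because $s_1<1$. We prove by induction that, for each $k\ge1$, almost surely
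$$\operatorname{col}Y_k\not\subset\operatorname{col}A\quad\text{for every }A\in\{U^*,Y_0,\dots,Y_{k-1}\}.\tag{B.7}$$

By (B.5), $S_0$ has a density, so $Q^\top S_0U_0$ has rank $r$ almost surely. Admissibility gives $\langle T_0,U_0\rangle>0$, whereas $\langle T_0R_0,U_0\rangle\ge0$. Thus $R_0\ne-I$, and (2.1) gives
$$(1+\alpha)Q^\top Y_1=-2\eta\,Q^\top S_0U_0(I+R_0)\ne0 .$$
This proves (B.7) for $k=1$.

For the rest of the proof, condition on all $\Xi_j$ with $M_0\in2B_j$. This fixes $\eta$, $\alpha$ and $J$, and leaves the other $\Xi_j$ independent.

Suppose (B.7) holds for $k$. Then for some $j$ we have $M_k\in B_j$ and $M_0,\dots,M_{k-1}\notin2B_j$. There are countably many $j$, so we may treat each of these events separately. By (B.5), the event and the iterates up to $(X_k,Y_k)$ on it are determined by the $\Xi_i$ with $i\ne j$. Condition on those variables. Then $S_k$ has a density.

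*The matrix $U_0^\top T_k$ is almost surely not symmetric.* Since $Y_0=U_0$, (B.7) provides $w_1\perp\operatorname{col}U_0$ with $b=Y_k^\top w_1\ne0$. Since $r\ge2$, we can choose $w_2$ such that $U_0^\top w_2$ and $b$ are linearly independent. Moving $S_k$ along $w_1w_2^\top+w_2w_1^\top$ moves $U_0^\top T_k$ along the nonsymmetric matrix $U_0^\top w_2b^\top$. This proves the assertion.

It follows that $Y_k(I+R_k)\ne0$ almost surely. Otherwise $-T_k=T_kR_k\in\Omega(U_0)$, which would make $U_0^\top T_k$ symmetric.

Now let $A\in\{U^*,Y_0,\dots,Y_k\}$. Since $d>4r$, some unit vector $w$ is orthogonal to the columns of $U_0$, $X_k$, $Y_k$ and $A$. By (2.1),
$$(1+\alpha)w^\top Y_{k+1}=-2\eta\,w^\top S_kY_k(I+R_k).$$
For $f\in\mathbb R^d$, adding $wf^\top+fw^\top$ to $S_k$ leaves $U_0^\top T_k$, and hence $R_k$, unchanged. It adds $-2\eta f^\top Y_k(I+R_k)$ to the right side, which is a nonzero linear function of $f$. By Fubini's theorem, $w^\top Y_{k+1}\ne0$ almost surely. This proves (B.7) for $k+1$.

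**Step 3: convergence faster than $\varrho$ has probability zero.**

Assume $\varrho>0$. Choose an eigenvalue $z\notin\{1,\beta\}$ with $|z|=\varrho$, and a left eigenvector $\ell$. The operator $\mathsf A$ in (B.1) has only the eigenvalues $1$ and $\beta$. If $\ell\mathsf B=0$, then $\ell\mathsf A=\ell J=z\ell$, which is impossible. So $\ell\mathsf Bg_*\ne0$ for some $g_*\in\mathcal H$.

Let $D$ be the pseudoinverse of $U^*$. Since $U^{*\top}g_*$ is symmetric, the matrix
$$\Xi_*=g_*D+D^\top g_*^\top-D^\top U^{*\top}g_*D$$
is symmetric and satisfies $\Xi_*U^*=g_*$.

Fix a rational $\bar q\in(0,\varrho)$ and a small $\rho>0$, chosen below. For $k\ge1$ and $j\ge1$, let $\mathcal A_{k,j}$ be the event that

- $\limsup\|\zeta_i\|^{1/i}\le\bar q$, and $\|\zeta_i\|<\rho$ for all $i\ge k$;
- $M_k\in B_j$, and $M_i\notin2B_j$ for all $i\ne k$.

If $\zeta_i\to0$, then $M_i\to M^*$, and Step 2 shows that each $M_k$ is isolated from the other $M_i$. So, up to a null set, every run with $\zeta_i\to0$ and $\limsup\|\zeta_i\|^{1/i}\le\bar q$ belongs to some $\mathcal A_{k,j}$. It remains to show that each $\mathcal A_{k,j}$ is null.

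Fix all $\Xi_i$ with $i\ne j$. Suppose that two values of $\Xi_j$, differing by $t\,\Xi_*$ with $t\ne0$, both produce $\mathcal A_{k,j}$. The two runs agree up to $\zeta_k$. Their gradients at $Y_k$ are both $O(\rho)$ and differ by $2\varepsilon_jt\,\Xi_*Y_k$. By (B.1),
$$\zeta_{k+1}-\zeta'_{k+1}=2\varepsilon_jt\,\big(\mathsf Bg_*+O(\rho)\big).\tag{B.8}$$

From time $k+1$ on, both runs are orbits of the update map for $\mathcal L^{(j)}$. All such maps have Jacobian $J$ at $0$. Their second derivatives are bounded near $0$, uniformly in $j$ and in the realization, because the third derivative of the perturbation is bounded by $\delta$. The constant in (B.8) is uniform as well.

Apply Lemma B.1 with $\omega=|\ell\mathsf Bg_*|/(2\|\mathsf Bg_*\|)$. For $\rho$ small enough, independently of $k$ and $j$, its conclusion contradicts (B.8). Hence each line parallel to $\Xi_*$ contains at most one value of $\Xi_j$ that produces $\mathcal A_{k,j}$. By Fubini's theorem, $\mathcal A_{k,j}$ is null. Taking the union over $k$, $j$ and $\bar q$, and using Step 1, proves the lemma. ∎

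### B.5 Proof of Lemma A.3

We first show that
$$\ker(I-\eta H)\cap\operatorname{range}(I-\Theta)=\{0\}.\tag{B.9}$$
A nonzero element of the range has the form $\Delta=P_{\mathcal H}(U_0\Lambda)$ with $\Lambda\ne0$ skew. Since $s_1<1$, the matrix $P_\perp U_0$ has full column rank. So $P_\perp\Delta=P_\perp U_0\Lambda$ has the rank of $\Lambda$, which is at least $2$.

If also $\eta H\Delta=\Delta$, then (B.2) shows that $1/(2\eta\mu)$ is a multiple eigenvalue of $U^{*\top}U^*$. It must then equal $\sigma_r^2$, which means $a=1$. This proves (B.9).

Next, (3.1) gives
$$(I-\eta H)y_{k+1}=x_{k+2}+O(\|\zeta_{k+1}\|^2),$$
$$(1+\alpha)y_{k+1}=(I-\Theta)y_k+(I+\Theta)x_{k+1}-(1-\alpha)x_k+O(\|\zeta_k\|^2).$$
These identities bound the distance from $y_{k+1}$ to each of the two subspaces in (B.9). Since those subspaces intersect trivially and $\zeta_k\to0$, for large $k$ we obtain
$$\|y_{k+1}\|\le C\big(\|x_k\|+\|x_{k+1}\|+\|x_{k+2}\|\big)+o(1)\,\|y_k\| .$$
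Therefore $\|x_k\|=O(\lambda^k)$ implies $\|y_k\|=O(\lambda^k)$ for every $\lambda>0$, which proves the lemma. ∎
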